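\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\init}{in}

\title{Learning Halfspaces by Cutting Simplices\\ Requires Quadratically Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{ABSTRACT}
A membership query asks for the label of a point chosen by the learner. Kelner showed that $O(n\log(n/\epsilon))$ such queries suffice to learn a homogeneous halfspace in $\R^n$ to error $\epsilon$ under the uniform distribution, by keeping the version space a simplex and repeatedly cutting one of its edges. We determine, up to a factor $O(\log^3 n)$, what this method can achieve under arbitrary distributions. We construct a distribution under which every learner of this kind needs $\Omega(n^2\log(n/\epsilon)/\log n)$ queries, almost $n$ times as many as an unrestricted learner. This holds even if the learner knows the distribution, is randomized, and chooses its edges and cut points freely. The same construction shows that point location among $m\ge n^{O(1)}$ hyperplanes can require algebraic computation trees of depth $\Omega(n^2\log m/\log n)$. This is also tight up to a factor $O(\log^3 n)$.

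\section{INTRODUCTION}
An active learner that synthesizes its own queries must keep track of the \textbf{version space}, the set of hypotheses that fit the answers so far. For halfspaces this set is a polytope, and it may gain a facet with every query. Kelner's \textbf{Version Space Minimizer} \cite{kelner} avoids this growth. Each of its queries splits the current simplex into two simplices, through the midpoint of a longest edge. It uses $O(n\log(n/\epsilon))$ labels under the uniform distribution, and $O(n\log(nR/\gamma))$ labels on data of norm at most $R$ and margin $\gamma$.

Unrestricted learners need neither assumption: $O(n\log^2 n\,\log(n/\epsilon))$ queries suffice under every distribution \cite{hklm}. One might hope to match this with simplices, by choosing the edge and the cut point according to the distribution. We call an algorithm with this freedom a \textbf{simplex learner}, and we show that no such choice works.

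We prove two results.
\begin{enumerate}
\item Under the worst distribution, the label complexity of simplex learners lies between
\[
\Omega\!\left(\frac{n^2\log(n/\epsilon)}{\log n}\right)\qquad\text{and}\qquad O\!\left(n^2\log^2 n\,\log(n/\epsilon)\right).
\]
For small constant $\epsilon$ it is $\Theta(n^2)$, although $O(n)$ random labeled examples suffice in that case.
\item For $m$ at least a fixed power of $n$, there are $m$ hyperplanes in $\R^n$ such that deciding whether a point lies on one of them takes $\Omega(n^2\log m/\log n)$ arithmetic operations and comparisons. Randomization, arbitrary real constants and unlimited preprocessing are allowed. The earlier lower bounds that we know of are of order $n\log m$ or $n^2$. For $m=2^n$ the bound rises from $n^2$ to $n^3/\log n$.
\end{enumerate}

\section{RELATED WORKS}

\subsection*{HALFSPACES AND POINT LOCATION}
Chen, Hassani and Karbasi \cite{chk} estimate the normal of a halfspace with a near optimal number of synthesized queries. Learning under an arbitrary distribution reduces to locating the normal in an arrangement of $m$ hyperplanes. Meiser \cite{meiser} solved that problem with query time polynomial in $n$ and $\log m$, and Ezra, Har-Peled, Kaplan and Sharir \cite{ehks} reduced the time to $O(n^3\log m)$. Hopkins, Kane, Lovett and Mahajan \cite{hklm} showed that $O(n\log^2 n\log m)$ linear queries suffice. Evaluating each of their queries separately takes $O(n)$ operations. Our second result shows that, up to logarithms, this extra factor $n$ cannot be amortized.

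\subsection*{LONGEST EDGE BISECTION}
The analysis in \cite{kelner} rests on Kearfott's diameter bound \cite{kearfott}. Longest edge bisection was recently shown to produce degenerating simplices \cite{korotov,aks}. Those examples concern one rule for selecting the edge. The obstruction found here applies to all rules.

\subsection*{ALGEBRAIC LOWER BOUNDS}
Ben-Or \cite{benor} bounds the depth of a computation tree by counting connected components. For arrangements this gives at most order $n\log m$. Grigoriev and Karpinski \cite{gk} proved randomized bounds for arrangements such as Knapsack. A second method, going back to Motzkin and Belaga (see \cite[Chapter 5]{bcs}), counts the algebraically independent constants that a computation must contain. It was developed for decision problems in \cite{bls,bkl}. For one generic linear subspace it yields order $n^2$, the number of parameters of the subspace.

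We use this second method. The new step is to make an adaptive computation pay for $n^2$ parameters about $\log m/\log n$ times over, although $O(n^2)$ parameters describe the subspace it is looking for. Infinitesimals are a familiar tool in such proofs \cite{gk,erickson}. Our reduction to Boolean decision trees is in the spirit of the simulation theorem of Raz and McKenzie \cite{rm}.

\section{PRELIMINARIES AND NOTATION}
The target is a nonzero vector $w^*\in\R^n$, and the label of $x\in\R^n$ is $\sign(w^*\cdot x)\in\{-1,0,1\}$. Reporting zeros only helps the learner, and with binary labels a zero is detected by querying both $x$ and $-x$. The error of a hypothesis $h:\R^n\to\{-1,0,1\}$ under a distribution $D$ is $\Pr_{x\sim D}[h(x)\ne\sign(w^*\cdot x)]$. Positive scaling preserves labels, so we do not normalize points or targets.

A randomized learner is a probability distribution over deterministic ones. This covers access to unlabeled samples. It \emph{$\epsilon$-learns under $D$ with $Q$ queries} if, for every target, it makes at most $Q$ queries and has error at most $\epsilon$ with probability at least $2/3$.

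Throughout, $n\ge4$ and $d=\lfloor n/2\rfloor$, so $d\ge2$ and $n\le 5d/2$. We write targets and data points as pairs of vectors in $\R^d$, padded with a zero if $n$ is odd. The last coordinate of a query is then irrelevant. The standard basis of $\R^d$ is $e_1,\dots,e_d$, and $\trdeg$ denotes transcendence degree.

A \emph{computation tree} over an ordered field has three kinds of inner nodes. A node may introduce a constant from the field; add, subtract or multiply two available values; or test an available value and branch on its sign. The available values are the input coordinates and the values at ancestors. The depth is the largest number of inner nodes on a path. Divisions can be simulated at a constant factor by carrying numerators and denominators. A tree of depth $T$ has at most $3^T$ tests. Each tests a polynomial of degree at most $2^T$, with coefficients in the ring generated by the constants above it.

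Let $\F$ be the field of real Puiseux series in an indeterminate $\delta$, ordered so that $\delta$ is a positive infinitesimal. The \emph{order} of a series is its lowest exponent. The \emph{residue} of a series of nonnegative order is its constant term, and taking residues is a ring homomorphism. Let $P$ be a nonzero polynomial over $\F$, and let $a$ be the least order of its coefficients. Its \emph{initial form} $\init(P)$ is the coefficientwise residue of $\delta^{-a}P$, a nonzero real polynomial.

The field $\F$ is real closed, so Tarski's quantifier elimination applies to it \cite[Chapter 2]{bpr}. This gives the \emph{transfer principle}: if a first-order formula $\Phi(\delta)$ of ordered fields, with real parameters, holds in $\F$, then it holds in $\R$ for all sufficiently small real $\delta>0$. Indeed, $\Phi$ is equivalent to a Boolean combination of sign conditions on real polynomials in $\delta$, and the sign of such a polynomial in $\F$ is its sign just to the right of $0$.

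\section{ALGORITHM}
A simplex learner maintains a basis $b_1,\dots,b_n$ of $\R^n$ such that the target lies in
\[
S=\{w: b_k\cdot w\ge0\text{ for all }k\}.
\]
This is the cone over the simplex whose vertices are the dual basis $a_1,\dots,a_n$. A hyperplane splits a simplex into two simplices exactly when it crosses one edge and contains all the remaining vertices. The normal of such a hyperplane is a multiple of some $b_i-tb_j$ with $t>0$, and the new vertex has direction $ta_i+a_j$. This leads to the following scheme.

\medskip
\noindent\textbf{Algorithm 1: Simplex learner}
\begin{enumerate}
\item Fix a basis $b_1,\dots,b_n$. Query its vectors, and negate those with label $-1$.
\item Repeat the following \emph{cut} as often as desired. Choose $i\ne j$ and $t>0$, and query $x=b_i-tb_j$. If the label is $1$, replace $b_i$ by $x$. If it is $-1$, replace $b_j$ by $-x$. If it is $0$, do either.
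\item Return any hypothesis.
\end{enumerate}

All choices may depend on $D$, on $\epsilon$ and on random coins. Those in steps 2 and 3 may also depend on all earlier answers. The Version Space Minimizer is the case that starts from the standard basis and always cuts a longest edge at its midpoint.

\begin{lemma}\label{lem:anyquery}
A simplex learner can find the label of any point $x$ with at most $n-1$ cuts.
\end{lemma}
\begin{proof}
While there are $i,j$ with $x\cdot a_i>0>x\cdot a_j$, cut with $t=-(x\cdot a_j)/(x\cdot a_i)$. Up to positive scaling, this replaces one of $a_i,a_j$ by a vertex orthogonal to $x$ and keeps the others. So it happens at most $n-1$ times. Afterwards the sum $x\cdot w^*=\sum_k(x\cdot a_k)(b_k\cdot w^*)$ has no two terms of opposite signs. The sign of each term is known, because $b_k$ or $-b_k$ has been queried.
\end{proof}

\begin{lemma}\label{lem:tree}
For every deterministic simplex learner with at most $Q$ queries, there is a computation tree of depth at most $3n^2+4Q$ whose leaf on input $w^*$ determines the returned hypothesis.
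\end{lemma}
\begin{proof}
The initial values $b_k\cdot w^*$ take at most $3n^2$ nodes to compute and one test each. Up to a known sign, the value $x\cdot w^*$ of a later query is one earlier value plus a constant times another. It takes one constant, two operations and one test.
\end{proof}

\section{LABEL BOUND ANALYSIS}

\begin{theorem}[Label Lower Bound For Simplex Learners]\label{thm:main}
There is an absolute constant $c>0$ such that, for all $n\ge4$ and $0<\epsilon\le1/1200$, there is a finitely supported distribution $D$ with the following property. If a randomized simplex learner $\epsilon$-learns under $D$ with $Q$ queries, then
\[
Q\ge c\,\frac{n^2\log(n/\epsilon)}{\log n}.
\]
\end{theorem}

The idea is that a cut introduces only one real number, its parameter $t$. We hide each piece of information about the target behind a generic linear form in $d$ variables, and cancelling that form takes $d$ real numbers. We first do this once, which settles the case of constant error.

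\begin{lemma}\label{lem:const}
There is a distribution on $50d$ points under which every randomized simplex learner needs at least $d^2/8$ queries to $(1/1200)$-learn.
\end{lemma}
\begin{proof}
Let $G_1,\dots,G_{50}$ be real $d\times d$ matrices whose entries are jointly algebraically independent over $\Q$. Group $r$ consists of the points $(e_k,-G_r^{\top}e_k)$ for $1\le k\le d$, and the distribution is uniform on the union of the groups. Choose $r\in\{1,\dots,50\}$, $s\in\{-1,1\}^d$ and $v\in[1,2]^d$ uniformly and independently. For $\theta>0$ take the target
\[
w_\theta=\bigl(G_rv+(s_1\theta,s_2\theta^2,\dots,s_d\theta^d),\ v\bigr).
\]
The labels of group $r$ are $s_1,\dots,s_d$. A successful run mislabels at most $50d/1200=d/24$ points. So for every $\theta$, the expected number of mistakes in group $r$ is at most $d/24+d/3=3d/8$.

Fix the coins of a learner with $Q$ queries. It now has finitely many possible queries $x=(\alpha,\beta)$, and
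\[
w_\theta\cdot x=(G_r^\top\alpha+\beta)\cdot v+\sum_k\alpha_ks_k\theta^k .
\]
For almost every $v$, the first term is nonzero for every possible query with $G_r^\top\alpha+\beta\ne0$. Fix such a $v$. The run is the same for all sufficiently small $\theta$, and we call it the limit run. In the limit run, an answer depends on $s$ only if $G_r^\top\alpha+\beta=0$ and $\alpha\neq0$. It is then $s_k\sign(\alpha_k)$, where $k$ is the first index with $\alpha_k\ne0$. In that case we call $k$ \emph{exposed}.

Let $\nu$ be the number of exposed indices. Given $r$, $v$ and the limit run, the other signs are still uniform. Thus the limit run makes at least $\E(d-\nu)/2$ mistakes in group $r$ in expectation. Average over the coins and let $\theta\to0$. Bounded convergence gives $\E(d-\nu)/2\le3d/8$, that is, $\E\nu\ge d/4$.

Fix the coins again, and let $K_0$ be the field generated by the $n^2$ entries of the initial basis. Put $\tau_r=\trdeg(K_0(G_r)/K_0)$. Then
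\[
\sum_{r}\tau_r\ \ge\ \trdeg(K_0(G_1,\dots,G_{50})/K_0)\ \ge\ 50d^2-n^2,
\]
so the average of $\tau_r$ is at least $7d^2/8$. Let $K$ be generated over $K_0$ by the at most $Q$ cut parameters of the limit run. All queries of that run have entries in $K$. If $k$ is exposed, the equation $G_r^\top\alpha=-\beta$ expresses row $k$ of $G_r$ over $K$ in terms of the later rows. So $K(G_r)$ is generated over $K$ by the unexposed rows, and
\[
\tau_r\le Q+d(d-\nu).
\]
Taking expectations gives $7d^2/8\le Q+3d^2/4$.
\end{proof}

To obtain the dependence on $\epsilon$, we stack many generic forms at random scales. For an integer $J\ge128$ put
\[
p=\frac1{d^2},\qquad L=Jd^2,\qquad T=\left\lfloor \frac{Jd^2}{128}\right\rfloor,\qquad N=100\cdot6^T\,2^{(L+1)d},
\]
and let $V=\{1,\dots,N\}^d$. For $1\le k\le d$ and $1\le j\le L$, choose vectors $g_{k,j}\in\R^d$ whose entries are positive and jointly algebraically independent over $\Q$. For a binary string $\tau$ of length $\ell\le L$, define
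\[
y_k(\tau)=\sum_{j=1}^{\ell}\tau_j\,\delta^j g_{k,j}.
\]
For a binary $d\times L$ matrix $\sigma$ with rows $\sigma_1,\dots,\sigma_d$, and for $v\in V$, define the target
\[
w(\sigma,v)=(u,v),\qquad u_k=y_k(\sigma_k)\cdot v .
\]
The bits of $\sigma$ will be independent, each equal to $1$ with probability $p$. A row therefore has $J$ ones on average.

A \emph{reader} is a Boolean decision tree on $\sigma$ that reads each row from left to right. It may switch between rows adaptively and stop at any time. Its \emph{cost} is the expected number of bits it reads. The next lemma is the main step.

\begin{lemma}\label{lem:sim}
The following holds for all sufficiently small real $\delta>0$. For every real computation tree of depth at most $T$, and for at least $99\%$ of the vectors $v\in V$, there is a reader of cost at most $2dT+2d^3$ that outputs, for every $\sigma$, the leaf reached by $w(\sigma,v)$.
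\end{lemma}
\begin{proof}
Apart from the values of their constants, there are finitely many trees of depth at most $T$. There are also finitely many $v$, $\sigma$ and readers. The assertion is therefore a first-order formula in $\delta$ with real parameters $g_{k,j}$. By the transfer principle it suffices to prove it over $\F$. So let $\delta$ be the indeterminate, and fix a tree with constants in $\F$.

\medskip\noindent\emph{Step 1: states.}
A \emph{state} $\pi$ consists of prefixes $\pi_1,\dots,\pi_d$ of the rows, of lengths $\ell_1,\dots,\ell_d$. Row $k$ is \emph{open} if $\ell_k<L$. Introduce variables $\xi=(\xi_1,\dots,\xi_d)$ and a variable $z_k$ for each open row. Put $z_k=0$ for the other rows. For a tested polynomial $P$, define
\[
P_\pi(z,\xi)=P\Bigl(\bigl(y_k(\pi_k)\cdot\xi+\delta^{\ell_k+1}z_k\bigr)_{k=1}^d,\ \xi\Bigr).
\]
If $\sigma$ extends $\pi$, then
\begin{equation}\label{eq:zeta}
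P(w(\sigma,v))=P_\pi(\zeta(v),v),\qquad
\zeta_k(\xi)=\sum_{j>\ell_k}\sigma_{k,j}\,\delta^{\,j-\ell_k-1}\,g_{k,j}\cdot\xi .
\end{equation}
For an open row $k$, the coefficients of $\zeta_k$ have nonnegative order, and its residue is
\begin{equation}\label{eq:res}
\bar\zeta_k(\xi)=\sigma_{k,\ell_k+1}\;g_{k,\ell_k+1}\cdot\xi .
\end{equation}

Consider the real polynomials $\init(P_\pi)(0,\xi)$, over all tests $P$ and states $\pi$ with $P_\pi\ne0$. There are at most $3^T2^{(L+1)d}$ of them, each of degree at most $2^T$. By the Schwartz--Zippel lemma, a nonzero one vanishes on at most a fraction $2^T/N$ of $V$. So at least $99\%$ of the $v\in V$ are roots of none of the nonzero ones. Fix such a $v$.

\medskip\noindent\emph{Step 2: the reader.}
The reader follows the computation from the root, and its state is the tuple of prefixes read so far. At a test $P$ it repeats the following until it has announced a sign. Here $\pi$ is the current state, and $f=\init(P_\pi)$ if $P_\pi\ne0$.
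\begin{enumerate}
\item[(a)] If $P_\pi=0$, announce $0$.
\item[(b)] If $f(0,\xi)$ is a nonzero polynomial, perform a \emph{sweep}: read the next bit of every open row. If none of these bits is $1$, announce the sign of $f(0,v)$.
\item[(c)] Otherwise perform a \emph{probe}. For a set $A$ of open rows, let $f_A$ be $f$ with $z_i=0$ for all $i\in A$. By a fixed rule, choose an inclusion-maximal $A$ with $f_A\ne0$ and an open row $k\notin A$. Read the next bit of row $k$.
\end{enumerate}
In (c), the set $A$ exists because $f\neq0$, and the row $k$ exists because $f(0,\xi)=0$. Maximality of $A$ implies that
\begin{equation}\label{eq:div}
z_k\text{ divides }f_A .
\end{equation}

Every repetition announces a sign or reads a new bit, so the reader terminates. The announcement in (a) is correct by \eqref{eq:zeta}. When (b) announces, all $\bar\zeta_k$ vanish by \eqref{eq:res}. Hence $P(w(\sigma,v))$ is a power of $\delta$ times a series with residue $f(0,v)$. This residue is nonzero by the choice of $v$, so this announcement is correct too. The reader therefore finds the right leaf.

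\medskip\noindent\emph{Step 3: charged probes.}
Fix $\sigma$. Call a probe \emph{charged} if the bit it reads is $1$ and, at that moment, the next unread bit of every row in $A$ is $0$. Let $C$ be the number of constants on the path of $w(\sigma,v)$. We claim that
\begin{equation}\label{eq:charged}
\#\{\text{charged probes}\}\le\frac{C+d^2}{d}.
\end{equation}

Let $K\subset\F$ be the field generated over $\Q(\delta)$ by these $C$ constants and by the $d^2$ entries of $y_1(\sigma_1),\dots,y_d(\sigma_d)$. The residues of its elements of nonnegative order form a subfield $\kappa$ of $\R$. We have the standard inequality
\begin{equation}\label{eq:trdeg}
\trdeg(\kappa/\Q)\le\trdeg(K/\Q(\delta))\le C+d^2 .
\end{equation}
To see the first part, take an algebraic relation over $\Q(\delta)$ among elements of nonnegative order. Scale it so that its coefficients lie in $\Q[\delta]$ and are not all divisible by $\delta$. Taking residues gives a nontrivial relation over $\Q$ among their residues.

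Consider a charged probe, made at test $P$ in state $\pi$, that reads position $(k,j)$. We show that the entries of $g_{k,j}$ are algebraic over $\kappa$. Recenter $P$ at the complete rows of $\sigma$, keeping the scales of $\pi$:
\[
H(z,\xi)=P\Bigl(\bigl(y_i(\sigma_i)\cdot\xi+\delta^{\ell_i+1}z_i\bigr)_{i=1}^d,\ \xi\Bigr)=P_\pi(z+\zeta(\xi),\xi).
\]
The first expression shows that $H$ has coefficients in $K$. The second shows that
\[
\init(H)=f(z+\bar\zeta(\xi),\xi),
\]
since taking residues is a homomorphism and an invertible substitution keeps $f$ nonzero. Divide $H$ by one of its coefficients of least order and take residues. This shows that a nonzero real multiple of $\init(H)$ has coefficients in $\kappa$.

In that multiple, set $z_i=0$ for $i\in A$. Because the probe is charged, $\bar\zeta_i=0$ for $i\in A$ and $\bar\zeta_k=g_{k,j}\cdot\xi$. The result is thus a nonzero multiple of $f_A(z+\bar\zeta(\xi),\xi)$. It is a nonzero polynomial $B$ over $\kappa$, and by \eqref{eq:div} it is divisible over $\R$ by
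\[
z_k+g_{k,j}\cdot\xi .
\]
Give rational values to all variables except $z_k$, in such a way that $B$ stays nonzero. Then $-g_{k,j}\cdot\xi$ is a root of a nonzero univariate polynomial over $\kappa$. Only a proper algebraic subset of the assignments is excluded, so the admissible values of $\xi$ span $\Q^d$. Hence every entry of $g_{k,j}$ is algebraic over $\kappa$.

Different probes read different positions, and the entries of all the $g_{k,j}$ are algebraically independent. So $\trdeg(\kappa/\Q)$ is at least $d$ times the number of charged probes. With \eqref{eq:trdeg}, this proves \eqref{eq:charged}.

\medskip\noindent\emph{Step 4: the cost.}
Now let $\sigma$ be random, and let $C'$ be the number of tests on its path, so that $C+C'\le T$. Given the history of the reader, the unread bits are independent and each is $1$ with probability $p$. Also $(1-p)^d\ge1-1/d\ge1/2$.

Each sweep therefore completes a test with conditional probability at least $1/2$, so the expected number of sweeps is at most $2\E C'$. Each probe is charged with conditional probability at least $p/2$. By \eqref{eq:charged}, the expected number of probes is at most $2d(\E C+d^2)$. A sweep reads at most $d$ bits and a probe reads one, so the cost is at most
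\[
2d\,\E C'+2d(\E C+d^2)\le2dT+2d^3. \qedhere
\]
\end{proof}

Call a row \emph{long} if the reader reads more than $L/2$ of its bits.

\begin{corollary}\label{cor:long}
For the readers of Lemma \ref{lem:sim}, the expected number of long rows is at most $d/16$.
\end{corollary}
\begin{proof}
Since $T\le Jd^2/128$ and $J\ge128$, the cost is at most $Jd^3/32=dL/32$.
\end{proof}

Call a string $\tau\in\{0,1\}^L$ \emph{light} if it has at most $2J$ ones. By Chebyshev's inequality, a random row has $2J$ or more ones with probability at most $1/J$. The number $M$ of light strings satisfies
\begin{equation}\label{eq:M}
M\le\left(\frac{3L}{2J}\right)^{2J}\le n^{4J}.
\end{equation}
From now on $\delta$ is a positive real number for which Lemma \ref{lem:sim} holds, and for which
\begin{equation}\label{eq:sep}
\bigl|(y_k(\tau)-y_k(\tau'))\cdot v\bigr|>\delta^{L+1}\,\mathbf 1\cdot v
\end{equation}
for all $k$, all $v\in V$ and all distinct $\tau,\tau'\in\{0,1\}^L$. Here $\mathbf 1$ is the all-ones vector. These finitely many inequalities hold for small $\delta$, because the left side has leading term $\delta^jg_{k,j}\cdot v>0$, where $j\le L$ is the first position at which the strings differ.

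The pieces can now be put together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Lambda=\log(n/\epsilon)/\log n$ and $J=\lfloor(\Lambda-3)/4\rfloor$. If $J<5000$, then $\Lambda$ is bounded by an absolute constant and Lemma \ref{lem:const} proves the theorem. Assume $J\ge5000$. By \eqref{eq:M},
\[
\epsilon\le n^{-4J-2}\le\frac1{8M}.
\]
Let $D$ be uniform on the $2dM$ points
\[
x^{\pm}_{k,\tau}=\bigl(e_k,\ -y_k(\tau)\pm\delta^{L+1}\mathbf 1\bigr),\qquad 1\le k\le d,\quad \tau\text{ light}.
\]
We have
\[
w(\sigma,v)\cdot x^\pm_{k,\tau}=(y_k(\sigma_k)-y_k(\tau))\cdot v\pm\delta^{L+1}\mathbf 1\cdot v .
\]
By \eqref{eq:sep}, no label is zero, and the labels of $x^+_{k,\tau}$ and $x^-_{k,\tau}$ differ exactly when $\tau=\sigma_k$.

A hypothesis $h$ gives a guess for each row $k$: take the first light $\tau$ with $h(x^+_{k,\tau})\ne h(x^-_{k,\tau})$, or the zero string if there is none. If $h$ has error at most $\epsilon$, it mislabels at most $d/4$ points. So for at least $3d/4$ indices $k$ it labels all points $x^\pm_{k,\tau}$ correctly. For each such $k$ the guess is right, provided $\sigma_k$ is light.

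Run the learner on $w(\sigma,v)$, with $\sigma$ random and $v$ uniform in $V$. The expected fraction of correctly guessed rows is at least
\[
\frac23\cdot\frac34-\frac1J>\frac14 .
\]
Fix the coins so that this fraction is still greater than $1/4$.

Suppose that $3n^2+4Q\le T$. By Lemmas \ref{lem:tree} and \ref{lem:sim}, for $99\%$ of the $v$ the guesses are determined by a reader to which Corollary \ref{cor:long} applies. A row that is not long has at least $L/2$ unread bits. Given everything that was read, its guess is right with probability at most $(1-p)^{L/2}\le\exp(-J/2)$. The expected fraction of correct guesses is therefore at most
\[
\frac1{100}+\frac1{16}+\exp(-J/2)<\frac14,
\]
a contradiction.

Hence $3n^2+4Q>Jd^2/128$. Since $3n^2\le19d^2\le Jd^2/256$, we obtain $Q\ge Jd^2/1024=\Omega(n^2\Lambda)$.
\end{proof}

For the matching upper bound we use the following result.

\begin{theorem}[Hopkins, Kane, Lovett and Mahajan {\cite[Theorem 1.5]{hklm}}]\label{thm:hklm}
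For every set of $m\ge2$ points in $\R^n$ there is a randomized algorithm that, for every target, makes $O(n\log^2n\log m)$ membership queries and labels all the points correctly with probability at least $5/6$.
\end{theorem}

\begin{corollary}
Let $0<\epsilon\le1/2$. Under every distribution, a simplex learner can $\epsilon$-learn with $O(n^2\log^2n\,\log(n/\epsilon))$ queries. It can also do so with $O(n^2\epsilon^{-1}\log(1/\epsilon))$ queries.
\end{corollary}
\begin{proof}
The disagreement regions of pairs of halfspaces have VC dimension $O(n)$. So for a sample of size $m=O(n\epsilon^{-1}\log(1/\epsilon))$, with probability at least $5/6$ every halfspace that labels the sample correctly has error at most $\epsilon$ \cite{behw}. Label the sample by Theorem \ref{thm:hklm} for the first bound, or point by point for the second. In both cases carry out each query by Lemma \ref{lem:anyquery}.
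\end{proof}

\begin{remark}
Theorem \ref{thm:main} is thus tight up to a factor $O(\log^3n)$, and up to a constant factor when $\epsilon$ is fixed. Its proof uses only that each query after the initial basis is a linear combination of two earlier queries. If combinations of $s$ earlier queries are allowed, each query contributes $O(s)$ constants and operations, and the same proof gives the bound divided by $O(s)$.
\end{remark}

\section{CONCLUSION}
Cutting edges of a simplex is nearly optimal under the uniform distribution. Under arbitrary distributions it loses a factor of $n$, up to logarithms, however the cuts are chosen. Two questions remain open. We have not closed the gap of $O(\log^3 n)$ between the bounds. We also do not estimate the margins of our examples, which must be exponentially small in $n$ by the margin bound of \cite{kelner}.

\section{Appendix}
\subsection*{Depth bound for hyperplane arrangements}
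Lemma \ref{lem:sim} applies to all computation trees, including those that test nonlinear polynomials. We use it here for the decision version of point location. A randomized computation tree is a probability distribution over computation trees, and its depth is their maximum depth.

\begin{theorem}
Let $n\ge4$ and $m\ge n^{513}$. There is a set of at most $m$ hyperplanes through the origin of $\R^n$ with the following property. If a randomized computation tree decides whether its input lies on one of them, and is correct with probability at least $2/3$ on every input, then its depth is $\Omega(n^2\log m/\log n)$.
\end{theorem}
\begin{proof}
Use the construction of Section 6 with $J=\lfloor(\log_nm-1)/4\rfloor\ge128$. Call the last $d$ positions of a row its \emph{tail}. Take the hyperplanes
\[
\{(u,v):u_k=y_k(\tau)\cdot v\},
\]
for $1\le k\le d$ and all light $\tau$ with a $1$ in the tail. By \eqref{eq:M} there are at most $dM\le m$ of them. By \eqref{eq:sep}, $w(\sigma,v)$ lies on one of them exactly when some light row of $\sigma$ has a $1$ in its tail.

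Let $F(\sigma)$ be the OR of the $d^2$ tail bits. The correct answer differs from $F(\sigma)$ only if some tail bit is $1$ and its row has at least $2J$ other ones. This has probability at most $d^2p/J\le1/128$.

A majority vote reduces the error probability to $1/100$ at a constant factor in depth. Suppose that the resulting depth is at most $T$. Fix the coins so that the error on a random $w(\sigma,v)$ is at most $1/100$. Among the $99\%$ of vectors $v$ given by Lemma \ref{lem:sim}, one has error at most $1/99$. Its reader computes $F$ with error probability
\[
\eta\le\frac1{99}+\frac1{128}<\frac1{24}.
\]

Let $Z$ be the set of $\sigma$ such that $F(\sigma)=0$, the reader answers $0$, and at most $d/2$ rows are long. We have $\Pr[F=0]=(1-p)^{d^2}\ge1/4$. By Corollary \ref{cor:long} and Markov's inequality,
\[
\Pr[Z]\ge\frac14-\eta-\frac18 .
\]
For $\sigma\in Z$, at least $d^2/2$ tail bits are unread. Changing any one of them to $1$ gives a matrix on which the reader is wrong about $F$, and whose probability is at least $p$ times that of $\sigma$. All matrices obtained in this way are distinct, since each has a single $1$ in its tails. Hence $\eta\ge\frac12(\frac18-\eta)$, so $\eta\ge1/24$, a contradiction.

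The original depth is therefore $\Omega(T)=\Omega(n^2\log m/\log n)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:hklm} gives randomized computation trees of depth $O(n^2\log^2n\log m)$ for every such arrangement, so this bound is also tight up to a factor $O(\log^3n)$.

The hard hyperplanes can be taken to have integer coefficients. The conclusion of Lemma \ref{lem:sim} and the inequalities \eqref{eq:sep} define a semialgebraic set over $\Q$ in the parameters $(g,\delta)$. This set contains a point with algebraically independent coordinates, so it contains a neighborhood of that point, and hence a rational point. We claim no bound on the size of the coefficients.
\end{remark}

\end{document}
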